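# On Reasonable Goal Orderings and the Limits of their Use in Resolution Proofs of Plan Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The goal agenda of Koehler and Hoffmann turns reasonable goal orderings into large speed-ups, but it does not guarantee shortest plans. We ask how much of the speed-up survives when that guarantee must be supplied by a resolution proof, as in SAT-based optimal planning.

Our main result concerns the *blocks world* task of building $w$ towers of $h$ goals each from blocks on the table. For all $h$ and all $w$ above an absolute constant, the shortest resolution proof of optimality in the standard sequential encoding has size $(h+1)^{\Theta(w)}$. The lower bound holds even if all goal orderings are enforced and all invariants on up to a small constant fraction of the towers are added. The agenda finds an optimal plan with refutations of total size $O(hw^42^w)$.

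We then consider a canonical invertible planning problem for an arbitrary partial order of $n$ goals. In its state-based encoding, the proof size is polynomially related to the number of antichains of the order. With action variables, this holds up to a factor $O((\log\log n)^2)$ in the exponent.

## 1. Introduction

Koehler and Hoffmann (2000) order a goal $B$ before a goal $A$ if achieving $A$ first forces the planner to destroy it again. Their *goal agenda* splits the goals along these orderings and hands the planner one additional entry at a time. The gains in the *blocks world* are dramatic. The price, as they point out, is that the plan is no longer known to be optimal.

It is natural to hope that this price can be avoided. The orderings could be given to an optimal planner as constraints, and the planner could work through them layer by layer, just as the agenda does. For $w$ towers, the agenda has entries of $w$ goals, each costing about $2^w$. The classical pigeonhole bound (Haken, 1985), applied to one layer, gives only $2^{\Omega(w)}$ for the optimality proof. It leaves open that optimality costs little more than the agenda.

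We show that this hope fails for resolution. With $h$ goals per tower and $w$ large enough, an optimality proof needs $(h+1)^{\Omega(w)}$ clauses, which is tight up to the constant in the exponent. Hence there is no bound of the form $f(w)\cdot h^{O(1)}$. Better methods for computing reasonable orderings cannot help, because all orderings may be given for free.

The quantity $(h+1)^w$ is the number of antichains of the goal order, and this number governs the general case as well. For each partial order we define one simple problem that has exactly these reasonable orderings. We determine its proof size up to a polynomial in the state-based encoding. For the encoding with action variables, a factor $O((\log\log n)^2)$ in the exponent remains open.

All lower bounds concern unrestricted resolution on the encodings defined below. They therefore apply to clause-learning solvers on these encodings, whatever their branching and restart strategies (Beame, Kautz, & Sabharwal, 2004). They do not apply to methods that can count, for which our problems are easy.

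Section 2 defines the problems and encodings. Section 3 shows what the orderings achieve with and without an agenda. Section 4 proves the lower bound for towers, and Section 5 extends it to arbitrary orders. Section 6 discusses earlier work, and Section 7 lists open questions.

## 2. Ordered Goals and their Propositional Encodings

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. Following Koehler and Hoffmann, $B\le_r A$ holds if $B$ cannot be reached without deleting $A$ from any reachable state in which $A$ has just been added and $B$ is false.

Let $P$ be a partially ordered set of $n\ge2$ goals. An *ideal* is a downward closed subset. We write $i(P)$ for the number of ideals, which equals the number of antichains. The *width* is the size of a largest antichain. If $P$ is a disjoint union of chains, we call the chains *towers*. The order $P(w,h)$ consists of $w$ towers of $h$ goals and has $(h+1)^w$ ideals.

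A *refutation* of a clause set $F$ derives the empty clause by resolution and weakening, using only the variables of $F$. We write $\mathrm{res}(F)$ for the least number of clauses in a refutation. To prove a plan optimal, one refutes a formula saying that one step less suffices.

**Definition 1 (Tower Problem)** *There are blocks $x_{j,i}$ for $j\in[w]$ and $0\le i\le h$. Initially all are clear and on the table, and the arm is empty. The $n=wh$ goals are $on(x_{j,i},x_{j,i-1})$ for $j\in[w]$, $i\in[h]$. For blocks $x\ne x'$, the actions are*

- **pickup**$(x)$: *clear*$(x)$, *on-table*$(x)$, *arm-empty* $\longrightarrow$ ADD *holding*$(x)$,
- **stack**$(x,x')$: *holding*$(x)$, *clear*$(x')$ $\longrightarrow$ ADD *on*$(x,x')$, *clear*$(x)$, *arm-empty*,

*each of which deletes its preconditions, and their inverses* **putdown** *and* **unstack**.

This is the representation used by Koehler and Hoffmann. An optimal plan has $2n$ actions. Each goal is reasonably ordered before the next higher goal of its tower. No goal is ordered before a lower goal or before a goal of another tower, as one sees by building the towers bottom-up. Thus the transitive closure of $\le_r$ on distinct goals is $P(w,h)$.

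An *execution* is a sequence of steps from the initial state, each of which is idle or applies one applicable action.

**Definition 2 (Blocks World Encoding)** *The encoding with horizon $T$ has a variable for each atom at times $0,\dots,T$ and for each action at steps $1,\dots,T$. Its clauses are:*

1. *unit clauses for the complete initial state, and for the goals at time $T$;*
2. *clauses saying that an action implies its preconditions and effects;*
3. *frame axioms, saying that an atom changes only if an action with that effect is applied;*
4. *all clauses of at most two literals that hold in every execution.*

*We write $F_{bw}(w,h)$ for the encoding of the tower problem with $T=2n-1$.*

This is the usual sequential encoding with explanatory frame axioms (Kautz, McAllester, & Selman, 1996). Item 4 includes the exclusion of simultaneous actions and the mutex relations between atoms in the planning graph (Blum & Furst, 1997).

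The next definition carries the idea of stacking over to an arbitrary order: a goal can be changed only while no higher goal is true.

**Definition 3 (Canonical Problem)** *The problem $\Pi(P)$ has atoms $p,\bar p$ for $p\in P$. The initial state is $\{\bar p\mid p\in P\}$, the goal set is $P$, and the actions are*

- **do**$(p)$: $\{\bar p\}\cup\{\bar q\mid q>p\}\longrightarrow$ ADD $\{p\}$ DEL $\{\bar p\}$,
- **undo**$(p)$: $\{p\}\cup\{\bar q\mid q>p\}\longrightarrow$ ADD $\{\bar p\}$ DEL $\{p\}$.

The reachable states correspond to the subsets of $P$. The problem is invertible, and an optimal plan has $n$ actions. For distinct goals, $q\le_r p$ holds exactly if $q<p$. Indeed, if $q<p$, then $q$ cannot be added while $p$ is true. Otherwise **do**$(p)$, **do**$(q)$ is an execution.

A *transition* consists of a reachable state, one applicable action or none, and the resulting state.

**Definition 4 (Action-Based and State-Based Encodings)** *The formula $F_{act}(P)$ has variables $y_{p,t}$ ("$p$ is true at time $t$") for $0\le t\le n-1$, and a variable for each action at each step $t\in[n-1]$. It contains the unit clauses $\neg y_{p,0}$ and $y_{p,n-1}$. For each step $t$, it also contains all clauses of at most four literals, over the $y_{p,t-1}$, the $y_{p,t}$ and the action variables of step $t$, that hold for every transition.*

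*The formula $F_{st}(P)$ consists of the clauses of $F_{act}(P)$ without action variables.*

The usual precondition, effect, frame and exclusion clauses all belong to $F_{act}(P)$. The formula $F_{st}(P)$ says that at most one goal changes per step, and only while no higher goal is true. Clearly $\mathrm{res}(F_{act}(P))\le \mathrm{res}(F_{st}(P))$.

## 3. The Use of Goal Orderings in Refutations

The orderings allow a refutation to consider only ideals, instead of all sets of goals.

**Theorem 1** $\mathrm{res}(F_{st}(P))=O(n^3\,i(P))$ *and* $\mathrm{res}(F_{bw}(w,h))=O(n^3(h+1)^w)$.

**Proof:** Let $\mu$ be the number of actions per goal, so $\mu=1$ in the first case and $\mu=2$ in the second. In both cases write $y_{p,t}$ for goal $p$ at time $t$. We use the clauses

- (U1) $\neg y_{p,t}$ for $t<\mu$;
- (U2) $\neg y_{p,t}\vee y_{p,t-1}\vee\neg y_{q,t}$ for $q$ directly above $p$;
- (U3) $\neg y_{p,t}\vee y_{p,t-1}\vee\neg y_{q,t}\vee y_{q,t-\mu}$ for $q\ne p$ and $t\ge\mu$.

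In $F_{st}(P)$ these are axioms. In the blocks world, each follows in a constant number of steps from the frame axioms of the goals and item 4 of Definition 2. For (U2), a block that has just been stacked carries no other block. For (U3), two different **stack** actions occur neither at the same step nor at consecutive steps.

For every nonempty ideal $I$ and every $t<\mu|I|$ we derive
$$C(I,t):=\bigvee_{p\in I}\neg y_{p,t}$$
by induction on $t$. For $t<\mu$, weaken (U1). For $t\ge\mu$, first derive $C(I,t)\vee y_{p,t-1}$ for each $p\in I$. If $p$ is not maximal in $I$, this is a weakening of (U2). If $p$ is maximal, resolve $C(I\setminus\{p\},t-\mu)$ with (U3) for all $q\in I\setminus\{p\}$. Resolving the resulting clauses with $C(I,t-1)$ gives $C(I,t)$.

Each of these $O(n\,i(P))$ clauses costs $O(n^2)$ steps. Finally, $C(P,\mu n-1)$ contradicts the goal clauses. ∎

An *agenda* is an ordered partition of the goals into entries. Each stage of the agenda-driven algorithm starts where the previous one ended, and plans for all entries up to the current one. Call the agenda *strict* if $p<q$ puts $p$ in an earlier entry than $q$. The degree construction of Koehler and Hoffmann (2000, Section 4.1) yields strict agendas for partial orders. For $P(w,h)$, its entries are the $h$ horizontal layers.

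**Theorem 2** *Consider $\Pi(P)$ or a tower problem, with a strict agenda whose entries have at most $m$ goals. If each stage is solved optimally, the resulting plan is optimal. The encodings of all stages, for all horizons that are too short, have refutations of total size $O(nm^32^m)$.*

**Proof:** Assume inductively that a stage starts with exactly the earlier goals achieved. In the blocks world, assume also that the arm is empty and all other blocks are on the table. Each new goal needs $\mu$ actions of its own, and by strictness these actions suffice. A shortest subplan therefore contains nothing else. This preserves the assumption and gives total length $\mu n$.

The new goals form an antichain. Applying the derivation of Theorem 1 to this antichain refutes any shorter horizon in size $O(m^32^m)$. There are $\mu n$ such horizons altogether. ∎

For the tower problem, the total is $O(hw^42^w)$. These refutations certify each subplan, but not the plan as a whole. We now show that certifying the whole plan is much more expensive.

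## 4. A Lower Bound for Towers of Goals

### 4.1 Crowded Schedules

We test clauses on plans that save one unit of time by cheating once.

**Definition 5 (Crowded Schedule)** *A crowded schedule is a surjection $\tau:P\to[n-1]$ such that $p<q$ implies $\tau(p)<\tau(q)$. Exactly two goals receive the same time. We say that they collide.*

Let $P$ be a disjoint union of towers. Suppose that each crowded schedule assigns a truth value to every variable of a formula.

**Definition 6 (Simple Variables)** *An action literal $[\tau(p)=t]$ is a literal that is true exactly if $\tau(p)=t$, for a fixed goal $p$ and integer $t$. It refers to $p$.*

*A threshold literal has a time $t$ and refers to a set $Q$, consisting of one goal or of two adjacent goals of a tower. Its value is a function of the signs ($-$, $0$ or $+$) of $\tau(p)-t$ for $p\in Q$. This function must be true on the all-negative argument or on the all-positive argument.*

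*A variable is simple if each of its two literals is an action literal or a threshold literal.*

For example, constants and variables meaning $\tau(p)=t$ or $\tau(p)\le t$ are simple. We fix one such description for each literal.

**Definition 7 (Local Clause)** *A clause is $k$-local if there is a set of at most $k$ towers that contains both colliding goals of every crowded schedule falsifying the clause.*

**Theorem 3** *There is a constant $c>0$ with the following property. Let $P$ consist of $w$ towers with at least $h\ge1$ goals each, and let $1\le k\le cw$. Every unsatisfiable set $F$ of $k$-local clauses over simple variables satisfies*
$$\mathrm{res}(F)\ge(h+1)^{cw}.$$

It suffices to prove this for $h\ge h_0$, with some constants $h_0$ and $c_0\le1$. For smaller $h$, concatenate the towers into $\lfloor w/h_0\rfloor$ towers of at least $h_0$ goals. Crowded schedules of the new order are crowded schedules of the old one, and simplicity and locality are preserved. The theorem then follows with $c=c_0/(2h_0)$. Since $w\ge1/c_0$, we may also assume that $w$ is large.

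The obvious approach would stop each tower at a random height and let the next $w$ goals compete for $w-1$ times. Action literals defeat it. A clause can contain $[\tau(p)=t]$ for *every* goal $p$ of a tower, and so speak about the competing goal without guessing its height. We will arrange that a clause which guesses in this way is usually satisfied.

### 4.2 Hiding a Matching Problem in the Towers

We use the existence of expanders (see Hoory, Linial, & Wigderson, 2006). There are constants $D$ and $\gamma>0$ such that, for every large $N$, some graph on $N$ vertices has all degrees below $D$, and every set $S$ of at most $N/2$ vertices has at least $\gamma|S|$ neighbors outside $S$. Such a graph is connected. Set
$$N=\lfloor w/7\rfloor,\qquad r=\lceil\log h\rceil,\qquad b=\lfloor h/(12Dr)\rfloor .$$

**The graph.** Form a bipartite graph $G$ with a *pigeon* for each vertex of the expander and a *hole* for each vertex except one. Join a pigeon and a hole if their vertices are equal or adjacent. All degrees are between 1 and $D$.

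Give every edge of $G$ a set of $r$ parallel *copies*. A *matching* will always mean a set of $N-1$ pairwise disjoint copies. It covers all holes and leaves out one pigeon. We need two properties:

- (G1) Every pigeon is left out by some matching.
- (G2) Every set $S$ of at most $N/2$ pigeons is adjacent to at least $(1+\gamma)|S|-1$ holes.

For (G1), shift the identity matching along a path from the exceptional vertex. Property (G2) is immediate from expansion.

Order all $E\le NDr$ copies linearly. When a pigeon or hole is under discussion, $e_1<\dots<e_d$ denote the copies incident with it.

**Sites.** Each copy $e$ has two *sites* $s(e,0)$ and $s(e,1)$. Each pigeon $u$ has sites $s(u,0),\dots,s(u,d)$. We call $s(u,0)$ and $s(u,d)$ *end sites*, and all other sites *inner sites*.

List the sites as follows. First come all $s(u,0)$. Then, for each copy $e$ in order, come $s(e,0)$, $s(e,1)$ and $s(u,i)$, where $e$ is the $i$-th copy at its pigeon $u$.

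The $m$-th site owns the *period* $\{3b(m-1)+1,\dots,3bm\}$. Its *time* is chosen uniformly from the middle $b$ elements of this period. There are $3E+N\le4NDr$ sites, so all periods end by time $Nh$.

**Segments.** A *segment* consists of $b+2$ consecutive goals $g_0<\dots<g_{b+1}$ of a tower. Its *pivot* is $g_a$, where $a$ is chosen uniformly from $[b]$.

- Each pigeon $u$ is assigned four towers, labeled by $\{0,1\}^2$. For $i\in[d]$ and $j\in\{0,1\}$, it has a segment $\sigma(e_i,j)$ on tower $(i\bmod2,\,j)$.
- Each hole $v$ is assigned two towers, labeled by $\{0,1\}$. For $i\in[d-1]$, it has a segment $\sigma(v,i)$ on tower $i\bmod2$.

On each tower the segments are laid out from the bottom, without gaps, by increasing $i$. They fit because $Dr(b+2)\le h$. At least $N$ towers remain unassigned. Goals outside the segments are called *fillers*.

**Coins.** Each copy $e$ receives a fair coin $\varepsilon(e)\in\{0,1\}$. The segment $\sigma(e,1-\varepsilon(e))$ is a *decoy*, and all segments that are not decoys are *live*. Segments are attached to sites as follows.

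| segment | first site | middle site | last site |
|---|---|---|---|
| live $\sigma(e_i,\varepsilon(e_i))$ of pigeon $u$ | $s(u,i-1)$ | $s(e_i,\varepsilon(e_i))$ | $s(u,i)$ |
| live $\sigma(v,i)$ of hole $v$ | $s(e_i,\varepsilon(e_i))$ | none | $s(e_{i+1},\varepsilon(e_{i+1}))$ |
| decoy $\sigma(e,1-\varepsilon(e))$ | $s(e,1-\varepsilon(e))$ | none | $s(e,1-\varepsilon(e))$ |

Every site is the first site of at most one segment and the last site of at most one segment. All site times, pivots and coins are chosen independently.

**Goals other than pivots.** If the first and last sites of a segment have times $f$ and $l$, put
$$\tau(g_j)=f-(a-j)\quad\text{for } j<a,\qquad\tau(g_j)=l+(j-a)\quad\text{for } j>a.\tag{1}$$
Thus the goals below the pivot are achieved in one run just before $f$, and those above it in one run just after $l$. Each run stays within the period of its site, so all these times are distinct and differ from the site times.

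There are $3E-N$ inner sites and $3E-N+1$ segments. Hence the times in $[n-1]$ used neither by (1) nor by an inner site are exactly as many as the fillers. Give them to the fillers in increasing order: first to the unassigned towers, then to the tops of the assigned towers, always bottom-up. The tops of the assigned towers then come after time $Nh$, and every end site holds a filler.

**Pivots.** Given a matching $M$, we complete the schedule to $\tau_M$ by giving each pivot the time of one of its sites.

- The pivot of a decoy takes its only site.
- If pigeon $u$ is matched by $e_m$, the pivot of its $i$-th live segment takes the last site for $i<m$, the middle site for $i=m$, and the first site for $i>m$.
- If pigeon $u$ is left out, the pivots of all its live segments take their first sites.
- If hole $v$ is matched by $e_m$, the pivot of $\sigma(v,i)$ takes the first site for $i<m$ and the last site for $i\ge m$.

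As an illustration, let a pigeon with three copies be matched by $e_2$. Its first live pivot fills $s(u,1)$, its third fills $s(u,2)$, and its second fills the site that the hole has left free. If the pigeon is left out, the three pivots take $s(u,0)$, $s(u,1)$ and $s(u,2)$, and the first one collides.

**Lemma 1** *For every outcome of the random choices and every matching $M$, the map $\tau_M$ is a crowded schedule. One of its colliding goals lies on a tower of the pigeon left out by $M$.*

**Proof:** The live pivots of a pigeon $u$ fill $s(u,1),\dots,s(u,d-1)$ once each. The remaining one takes $s(e,\varepsilon(e))$ if $u$ is matched by $e$, and $s(u,0)$ otherwise. The pivots of a hole fill the sites $s(e,\varepsilon(e))$ of its copies $e\notin M$ once each. The decoys fill the other inner sites. So every time is used once, except that a pivot of the left-out pigeon shares $s(u,0)$ with a filler.

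Within a segment the order is respected, by (1) and because the pivot lies in $[f,l]$. Consecutive segments on a tower have indices $i$ and $i+2$, and by the table the last site of the lower one strictly precedes the first site of the upper one. The fillers on assigned towers come after all periods. ∎

### 4.3 Counting the Clauses of a Refutation

Let $\lambda(e,j)$ denote an action literal saying that the pivot of $\sigma(e,j)$ has the time of $s(e,j)$. A clause *contains* $\lambda(e,j)$ if it contains any literal with this description. Under $\tau_M$, the literal $\lambda(e,\varepsilon(e))$ is true exactly if $e\in M$, whereas $\lambda(e,1-\varepsilon(e))$ is always true.

**Definition 8 (Hit Vertices and Blocked Edges)** *A clause $C$ hits a live segment with parameters $a,f,l$ if both of the following hold.*

- *(H1) No literal of $C$ that refers only to non-pivot goals of this segment is true under (1).*
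- *(H2) $C$ contains $[\tau(g_a)=f]$, or $[\tau(g_a)=l]$, or a threshold literal that refers to $g_a$ and has its time in $[f,l]$.*

*It hits a vertex of $G$ if it hits one of that vertex's live segments. It blocks an edge of $G$ if, for each copy $e$ of the edge, it contains $\lambda(e,\varepsilon(e))$ but not $\lambda(e,1-\varepsilon(e))$. We write $\eta(C)$ for the number of hit vertices and $\beta(C)$ for the number of blocked edges.*

**Lemma 2** *Fix a clause $C$.*

1. *Given the coins, the vertices are hit independently, each with probability at most $8Dr/b$.*
2. *Given the pivots and site times, the edges are blocked independently, each with probability at most $2^{-r}$.*

**Proof:** Given the coins, whether a live segment is hit depends only on $a$, $f$ and $l$. These are independent, and each is uniform on $b$ consecutive integers. We distinguish four kinds of hits by the literal in (H2).

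*The literal is $[\tau(g_a)=f]$.* With parameters $(a+j,f+j,l)$ and $j\ge1$, the goal $g_a$ is not the pivot and has time $f$, so (H1) fails. For fixed $l$, each of the $2b-1$ diagonals of the $(a,f)$ grid therefore contains at most one hit of this kind. The probability is at most $2/b$.

*The literal is $[\tau(g_a)=l]$.* The same argument applies with the parameters $(a-j,f,l-j)$.

*It is a threshold literal that is true if all signs are negative.* It refers only to goals among $g_{a-1},g_a,g_{a+1}$, and its time is at least $f$. If the pivot index is $a+2$ or more, these goals all come before $f$, so (H1) fails. For fixed $f$ and $l$, at most two pivot indices give a hit of this kind. The probability is at most $2/b$.

*It is a threshold literal that is true if all signs are positive.* Its time is at most $l$, so (H1) fails for pivot indices $a-2$ or less. Again the probability is at most $2/b$.

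A vertex has at most $Dr$ live segments, which gives the bound in the first claim. Whether a pigeon $u$ is hit depends only on its own pivots and the times of the sites $s(u,i)$. Whether a hole is hit depends only on its own pivots and the site times of its own copies. These sets of random choices are pairwise disjoint, which gives independence.

For the second claim, the pivots and site times determine $\lambda(e,0)$ and $\lambda(e,1)$. For each copy $e$, at most one value of $\varepsilon(e)$ meets the condition in Definition 8. ∎

**Lemma 3** *Let $k\le N/4$. For every outcome of the random choices, every refutation of $F$ contains a clause $C$ with*
$$\beta(C)+(D+1)\,\eta(C)\ge\gamma N/4.$$

**Proof:** For a clause $C$, let $S(C)$ be the set of pigeons left out by matchings $M$ for which $\tau_M$ falsifies $C$. By Lemma 1 and locality, $|S(C)|\le k$ for clauses of $F$. By (G1), $|S(C)|=N$ for the empty clause. The set of a derived clause is contained in the union of the sets of its premises. Hence the first clause $C$ whose set $S=S(C)$ has more than $N/4$ elements satisfies $|S|\le N/2$.

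Some $\tau_M$ falsifies $C$, so every literal of $C$ whose value does not depend on $M$ is false. In particular, (H1) holds for every live segment, and $C$ contains no $\lambda(e,1-\varepsilon(e))$.

Any other literal of $C$ refers to the pivot of a live segment of some vertex $z$. It refers to no second pivot, since pivots are never adjacent. Its value is thus determined by the copy that $M$ uses at $z$, or by the fact that $z$ is left out. If $z$ is not hit, then (H2) fails, and the literal must be some $\lambda(e,\varepsilon(e))$.

Call a copy *forbidden* if using it makes such a literal true at one of its endpoints, and *allowed* otherwise. We have shown:

- (a) A forbidden copy $e$ is incident with a hit vertex, or $C$ contains $\lambda(e,\varepsilon(e))$.
- (b) If $\tau_M$ falsifies $C$, then $M$ uses only allowed copies. The converse holds if the pigeon left out by $M$ is not hit.

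Let $S'$ be the set of pigeons left out by matchings of allowed copies. By (b), $S\subseteq S'$ and $|S'|\le|S|+\eta(C)$.

Fix one matching $M$ of allowed copies, leaving out $u_0$. Then $S'$ is the set of pigeons reachable from $u_0$ by $M$-alternating paths of allowed copies. Indeed, exchanging along such a path gives a matching that leaves out its endpoint. Conversely, the symmetric difference of $M$ and a matching of allowed copies that leaves out $u$ contains such a path to $u$.

Suppose an allowed copy joins $u\in S'$ to a hole $v$. The path to $u$ either passes through $v$ or can be extended through $v$. In both cases, the partner of $v$ in $M$ lies in $S'\setminus\{u_0\}$. So allowed copies lead from $S$ to at most $|S|+\eta(C)-1$ holes.

By (G2), at least $\gamma|S|-\eta(C)$ edges therefore have all their copies forbidden. At most $D\eta(C)$ of these edges are incident with a hit vertex. By (a), the others are blocked. ∎

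**Proof of Theorem 3:** Let $\delta=\gamma/(4(D+2))$. Since $w$ is large, $N\ge w/8$, and for $c_0\le1/32$ we have $k\le N/4$. By Lemma 3, for every outcome, some clause of the refutation has $\beta(C)\ge\delta N$ or $\eta(C)\ge\delta N$.

The graph $G$ has at most $DN$ edges and $2N$ vertices. By Lemma 2, a fixed clause has this property with probability at most
$$2^{DN}\,2^{-r\delta N}+2^{2N}\,(8Dr/b)^{\delta N}.$$
Here $2^{-r}\le1/h$ and $8Dr/b=O((\log h)^2/h)$. So there is a constant $h_0$ such that the probability is at most $(h+1)^{-\delta N/2}$ for all $h\ge h_0$. By the union bound, the refutation has at least $(h+1)^{\delta N/2}\ge(h+1)^{\delta w/16}$ clauses. ∎

### 4.4 The Blocks World

**Theorem 4** *Let $c$ be the constant of Theorem 3. For all $h\ge1$ and $w\ge4/c$,*
$$(h+1)^{cw}\le \mathrm{res}(F_{bw}(w,h))\le O\big(n^3(h+1)^w\big).$$
*The lower bound remains true if any of the following clauses are added:*

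1. *clauses saying that a goal is true only if the goals below it are true, that a true goal stays true, and that actions which occur in no optimal plan are never used;*
2. *clauses of any length, over any times, that hold in every execution and mention blocks of at most $cw$ towers.*

**Proof:** The upper bound is Theorem 1. For the lower bound, we turn a crowded schedule $\tau$ of $P(w,h)$ into an assignment. For each goal $p$, its upper block is picked up at step $2\tau(p)-1$ and stacked at step $2\tau(p)$. The two colliding goals are handled simultaneously, and the last step is idle.

For a block $x$, let $p$ be the goal that moves $x$ and $q$ the goal that covers it. A missing goal has time $\infty$. For $t\in[n-1]$, the variables take the following values.

| variable | at $2t-1$ | at $2t$ |
|---|---|---|
| **pickup**$(x)$, *holding*$(x)$ | $\tau(p)=t$ | false |
| the **stack** action for $p$ | false | $\tau(p)=t$ |
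| the atom $p$ | $\tau(p)<t$ | $\tau(p)\le t$ |
| *on-table*$(x)$ | $\tau(p)>t$ | $\tau(p)>t$ |
| *clear*$(x)$ | $\tau(p)\ne t$ and $\tau(q)\ge t$ | $\tau(q)>t$ |

All other variables, including *arm-empty*, do not depend on $\tau$. The only entry with two goals is true if both signs are positive, and its negation is true if both are negative. So all variables are simple.

Items 1–3 of Definition 2 and the added clauses of the first kind hold under every crowded schedule.

Now consider a clause that holds in every execution and mentions only blocks from a set $K$ of towers. Suppose a colliding goal lies in a tower $j\notin K$. Delete the two actions of that goal, and replace every other action pair of tower $j$ by **pickup**$(x_{j,0})$, **putdown**$(x_{j,0})$. The result is an execution that agrees with our assignment on all variables of the clause. The clause is therefore satisfied, which shows that it is $|K|$-local.

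This covers the added clauses of the second kind. It also covers item 4 of Definition 2, where $|K|\le4$. Theorem 3 now applies with $k=\lfloor cw\rfloor$. ∎

For example, let $w=\lceil\log h\rceil$. By Theorem 2, the agenda finds an optimal plan with refutations of polynomial total size. By Theorem 4, a resolution proof that this plan is optimal has size $n^{\Omega(\log n)}$.

## 5. An Extension to Arbitrary Goal Orderings

We first apply Theorem 3 to the independent parts of an order.

**Definition 9 (Independent Sets of Goals)** *Disjoint sets of goals are independent if goals from different sets are always incomparable. Let $\kappa(P)$ be the maximum of $m\log(h+1)$ over all families of $m$ independent sets with at least $h$ goals each.*

Taking $h=1$ shows that $\kappa(P)$ is at least the width of $P$.

**Lemma 4** *There is a constant $c_1>0$ such that $\mathrm{res}(F_{act}(P))\ge\max\{n+1,\,2^{c_1\kappa(P)}\}$ for every $P$.*

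**Proof:** For $t=0,\dots,n$, consider the assignment with no actions in which all goals are true exactly from time $t$ on. No axiom is falsified by two of these assignments, and each of them falsifies some axiom of any refutation. This gives the bound $n+1$.

Take $m$ independent sets of at least $h$ goals that attain $\kappa(P)$. If $m<4/c$, then $n+1\ge(h+1)^{cm/4}$ and we are done.

Otherwise, add to each set all goals that lie between two of its members. The sets remain independent. Turn each into a tower by a linear extension, and let $Q$ be their union. The goals outside $Q$ that lie below some goal of $Q$ form an ideal $J$, and $J\cup Q$ is an ideal too. Every crowded schedule of the towers thus extends to one of $P$: put $J$ first and the remaining goals outside $Q$ last, both in a fixed linear extension.

Interpret $y_{p,t}$ as $\tau(p)\le t$, **do**$(p)$ at step $t$ as $\tau(p)=t$, and all **undo** variables as false. These variables are simple with respect to the towers. The unit clauses hold, and every step except that of the collision is a transition. A clause for the collision step that does not mention one of the colliding goals is also satisfied, because on its variables the assignment agrees with the transition that achieves only the other goal. So all axioms are 4-local, and Theorem 3 gives the bound $(h+1)^{cm}$. ∎

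### 5.1 The State-Based Encoding

Without action variables, a refutation must in effect name every antichain.

**Theorem 5** *There is a constant $c_2>0$ such that, for every $P$,*
$$i(P)^{c_2}\le \mathrm{res}(F_{st}(P))\le O(n^3\,i(P)).$$
*Since $i(P)>n$, the two quantities are polynomially related.*

**Proof:** The upper bound is Theorem 1. Fix a refutation of size $R$, and let $w$ be the width of $P$. We show that
$$i(P)\le n+1+n^3\,4^w R.\tag{2}$$
By Lemma 4, $n+1\le R$ and $2^{c_1w}\le R$, so (2) implies $i(P)\le R^{5+2/c_1}$.

Let $A$ be an antichain of size $k\ge2$. Let $I$ be the ideal it generates, and put $s=|I|-k$. Give the goals of $I\setminus A$ the times $1,\dots,s$ and the goals outside $I$ the times $s+k,\dots,n-1$, respecting the order. A *placement* is any map from $A$ to $W=\{s+1,\dots,s+k-1\}$. It defines an assignment in which each goal is true from its time on.

Say that a clause *watches* $p$ if it contains a variable $y_{p,t}$ with $s\le t\le s+k-1$. Its value depends only on the placement of the goals it watches. Call a clause *critical* if it is falsified by a placement that is injective on the watched goals of $A$.

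The empty clause is critical, but no axiom is. The unit clauses hold under every placement, and the steps outside $W$ are transitions. An axiom for a step in $W$ watches all goals that occur in it. If the placement is injective on those in $A$, at most one of the axiom's goals changes at that step. Its variables then agree with a transition.

Let $C$ be the first critical clause of the refutation. Subclauses of critical clauses are critical, so $C$ is a resolvent, say on $y_{p,t}$. Suppose $C$ watches at most $k-2$ goals of $A$, and take a placement witnessing that $C$ is critical. If $p$ is an unwatched goal of $A$, move it to a time in $W$ that no watched goal uses. The placement still falsifies $C$, so it falsifies a premise, and that premise is critical. This contradiction shows that $C$ watches at least $k-1$ goals of $A$.

Let $X$ and $Y$ be the sets of goals that $C$ watches through negative and positive literals, respectively. Since a placement falsifies $C$, we have $X\subseteq I$ and $Y\cap(I\setminus A)=\emptyset$. The goals of $A$ are maximal in $I$, and everything strictly below them lies in $I\setminus A$. Therefore
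$$A\cap X\subseteq\max X\qquad\text{and}\qquad A\cap Y\subseteq\min Y,$$
where $\max X$ and $\min Y$ are the antichains of maximal and minimal elements.

So $A$ is determined by the clause $C$, the numbers $s$ and $k$, a subset of the at most $2w$ goals in $\max X\cup\min Y$, and one further goal. This leaves at most $Rn^34^w$ possibilities. There are $n+1$ antichains of size at most one, which proves (2). ∎

### 5.2 The Action-Based Encoding

Here we show that an order with many ideals has large independent sets.

**Lemma 5** *With $L=\log(n+1)$, we have $\log i(P)\le2\,\kappa(P)\,(1+\ln L)^2$.*

**Proof:** Write $\kappa=\kappa(P)$. By the theorem of Dilworth (1950), $P$ can be partitioned into chains $K_1,\dots,K_w$, where $w\le\kappa$ is its width. Let $I$ be a uniformly random ideal, and let $Z_j=I\cap K_j$. Averaging the chain rule for entropy over all orders of the $Z_j$ gives
$$\log i(P)=\sum_{k=1}^w\frac1k\;\mathbb E_{J}\sum_{j\in J}H\big(Z_j\mid Z_{j'},\ j'\in J\setminus\{j\}\big),\tag{3}$$
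where $J$ is a uniformly random $k$-element subset of $[w]$.

Fix $J$. For $j\in J$, call a goal of $K_j$ *open* if, for every $j'\in J\setminus\{j\}$, it lies neither above a goal of $K_{j'}\setminus I$ nor below a goal of $K_{j'}\cap I$. Let $U_j$ and $V_j$ be the open goals outside and inside $I$.

The $Z_{j'}$ determine which goals of $K_j$ are open, and which of the others belong to $I$. Of the open goals, $I$ contains an initial piece. So the conditional entropy in (3) is at most
$$\mathbb E\log(1+|U_j|+|V_j|)\le\mathbb E\big[\log(1+|U_j|)+\log(1+|V_j|)\big].$$

The sets $U_j$, $j\in J$, are independent, because a goal above a member of another $U_{j'}$ is not open. Hence the $m$-th largest of the numbers $\log(1+|U_j|)$ is at most $\min\{L,\kappa/m\}$. The same holds for the $V_j$.

For every $x\ge w$,
$$\sum_{m=1}^w\min\{L,x/m\}\le\int_0^x\min\{L,x/z\}\,dz=x(1+\ln L).\tag{4}$$
With $\kappa'=\kappa(1+\ln L)$, the inner sum in (3) is therefore at most $2\min\{kL,\kappa'\}$. Applying (4) once more gives
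$$\log i(P)\le2\sum_{k=1}^w\min\{L,\kappa'/k\}\le2\kappa'(1+\ln L).\qquad∎$$

**Theorem 6** *For every $P$, with $L=\log(n+1)$,*
$$i(P)^{\,c_1/(2(1+\ln L)^2)}\le \mathrm{res}(F_{act}(P))\le O(n^3\,i(P)).$$

**Proof:** Combine Lemmas 4 and 5 for the lower bound. The upper bound follows from Theorem 1. ∎

## 6. Summary and Comparison to Related Work

In the problems studied here, reasonable orderings reduce an optimality proof from all sets of goals to the ideals of the order. Theorems 4 and 5 show that resolution can improve on this only polynomially, and Theorem 6 comes close to the same conclusion. The agenda does better because it looks at one antichain at a time and does not prove the whole plan optimal.

The orderings, the agenda and the blocks world representation are taken from Koehler and Hoffmann (2000). Their hardness results concern *finding* the orderings, whereas ours hold when the orderings are known. The upper bound of Theorem 1 is the resolution counterpart of dynamic programming over ideals, which is classical in scheduling (Schrage & Baker, 1978).

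The closest work in planning is that of Hoffmann, Gomes, and Selman (2007), who also study formulas that are one step short of a plan. For a synthetic routing domain, they obtain an exponential lower bound by treating time steps as pigeonholes, and we adopt this view. For a synthetic stacking domain, different from ours, they leave a lower bound as a conjecture. Domshlak, Hoffmann, and Sabharwal (2009) ask a question like ours about abstraction instead of goal orderings.

A reduction that takes pairwise unordered goals as its pigeons has at most $w$ of them, and so yields at most $2^{O(w)}$. We know of no earlier lower bound with the height of the towers in the base, and of no earlier characterization of resolution size by the number of antichains.

In proof complexity, Atserias, Lauria, and Nordström (2016) prove bounds of the form $n^{\Omega(k)}$ for a relativized pigeonhole principle. Section 4 follows their general plan: a random restriction leaves a small pigeonhole problem that a fixed clause is unlikely to address. In their formula, unused pigeons can be given random values, which satisfies clauses that mention many of them. In ours, every goal must be scheduled in its proper order and at a time of its own. The runs in (1) and the chains of pivots are our replacement for that freedom.

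Several other ingredients are adapted from known arguments. Crowded schedules play the role of the critical assignments of Haken (1985). Lemma 3 follows the method of Beame and Pitassi (1996), with an expander as in Ben-Sasson and Wigderson (2001). The decoys resemble the standard restriction that fixes one of two copies of each variable (see Ben-Sasson, 2009). Lemma 5 reveals coordinates in random order, as in Radhakrishnan (1997). Large mutually incomparable sets in partial orders were studied by Fox (2006).

## 7. Outlook

Three questions remain open.

First, we do not know whether the factor $(\log\log n)^2$ in Theorem 6 is necessary. Removing it would require, in particular, a version of Theorem 3 that adds up the contributions of towers of very different heights.

Secondly, our constants are small. It would be interesting to know whether the tower problem needs $h^{(1-o(1))w}$ clauses when $w$ is large and $h$ is much larger.

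Finally, we have considered only exact optimality. A planner may be content to certify that the agenda's plan is within a constant factor of the optimum. Our argument does not decide whether resolution can do this in size $f(w)\cdot h^{O(1)}$.
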